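# Sharp Limits of Trace-Only Training in the Excursion Model of Proof Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Compute-Aligned Training (CAT) prepares a tactic generator for tree search by reweighting cross-entropy (CE) gradients on demonstrated proofs. Demonstrations do not show what a wrong tactic costs, which is known to leave the correct weights ambiguous. We determine how much proof success this missing information costs. We work in the excursion model of Ousherovitch and Tewari, where only the demonstrated proof counts and miss costs do not depend on the policy. Demonstrations are unlimited and policies are unrestricted. Regret is the expected log success lost against the best policy for the true miss costs.

For proofs of length $L$, the minimax regret of training on demonstrations alone is exactly $e^{1-e}L\approx0.179L$ with an unlimited budget. With a finite budget $N$, it is $(e^{1-e}+o(1))L$ as $L$ and $N/L$ grow. An explicit rank-based policy attains these values, whereas CE guarantees $L/e\approx0.368L$. At sufficiently large budgets, every positive weighting rule that reads only the demonstrated probabilities has, on some instance, a fixed point with regret nearly $L/e$ or more. We also construct very long proofs on which every demonstration-only learner has accuracy near zero in some environment where accuracy near one is possible.

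## 1 Introduction

In Automated Theorem Proving, a language model is usually trained on correct proofs and then deployed inside a search that can recover from mistakes. How it should spread probability over tactics depends on what those mistakes cost. Cheap mistakes favor moving probability to rare tactics, since common ones will be sampled anyway. Expensive mistakes favor staying close to the demonstrations.

Ousherovitch and Tewari (2026b), henceforth OT, derive search-aware CAT losses and a uniform-allocation (UA) loss for this setting. Each multiplies the per-tactic CE gradient by a scalar computed from the probabilities of the demonstrated tactics. Their *Irreducible Ambiguity* proposition shows that no such scalar equals the deployed gradient weight for all miss costs at once.

That proposition compares weights at a fixed policy, and its lower bound tends to zero as the budget grows. It does not say how much success is lost after training, whether a better weight could recover the loss, or whether demonstrations contain useful information that scalar weights ignore.

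We answer these questions in OT's excursion model, measuring a trained policy by the loss CAT is designed to approximate: the negative logarithm of deployed success. The table gives worst-case regret per proof step, with unlimited demonstrations and a sufficiently large budget $N$.

| Training method | Worst-case regret per step | Result |
|---|---|---|
| UA, or CAT for best-first or depth-first search | at least $(\frac12-o(1))\log(N/L)$ | Proposition 2 |
| Any positive weighting rule, at its worst fixed point | at least $1/e-o(1)$ | Theorem 4 |
| CE | at most $1/e$ | Proposition 1 |
| Any learner that sees only demonstrations | at least $e^{1-e}-o(1)$ | Theorem 1 |
| The rank policy | at most $e^{1-e}+O(\log(2L)/\sqrt L)$ | Theorem 2 |

Thus, for long proofs, a fraction $e^{2-e}\approx49\%$ of CE's worst-case regret is unavoidable without off-trace information. The remainder can be removed by comparing each tactic with the *other* tactics at its state.

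### 1.1 Related Work

**Test-Time Aligned Training.** Chen et al. (2025) and Ousherovitch and Tewari (2026a) derive weighted CE gradients for flat strategies such as Pass@$N$. Chen et al. also show that large budgets favor less confident policies, and their step-wise weight has the same form as UA. OT is the closest work, and we take our model from it. Our lower bound uses the bounded deterministic excursions of its ambiguity proposition. It concerns the deployed objective, covers all trace-only learners, and has a matching upper bound.

**Limits of Demonstrations.** Wei and Kim (2026) prove an exponential separation in search time between CE on shortest paths and reinforcement learning. Their separation arises because CE never trains the states used for backtracking. Our bounds concern choices at demonstrated states and hold for every training objective.

**Randomized Search and Robust Allocation.** For a single hidden target, optimal memoryless sampling differs from the target distribution (Snider, 2010), and universal samplers attain optimal guessing exponents (Merhav and Cohen, 2018). We study a sequence of targets with a shared budget and unknown miss costs.

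Several of our tools are classical. The inequality behind $1/e$ also underlies the factor $e^{1/e}$ in Nash welfare approximation (Barman et al., 2018). We use prefix constraints as in Goel and Meyerson (2006), an equalizing distribution as in Bergemann and Schlag (2008), ironing (Myerson, 1981), Cramér's exponential tilting, and a Ramsey argument in the style of Yao (1981).

### 1.2 Contributions

- **The Minimax Constant.** We prove that the price of trace-only training in the excursion model is $e^{1-e}$ nats per step. This is exact at $N=\infty$ and asymptotic as $L,N/L\to\infty$. The lower bound survives $o(N)$ adaptive observations of off-trace costs.
- **A Barrier for Scalar Weights.** At sufficiently large budgets, no positive weighting rule improves on CE's constant $1/e$ at all of its fixed points. The worst-case regret per step of UA and of the retry loss grows without bound in $N/L$.
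- **A Separation in Accuracy.** For sufficiently long proofs and large budgets, knowledge of miss costs can change the fraction of theorems proved from nearly zero to nearly one.

## 2 A Regret Objective for Search-Aligned Training

This section states the search model, defines regret, and bounds the regret of CE. Logarithms are natural.

### 2.1 Setup

Let $\mathcal Y$ be a finite set of tactics. A theorem has a demonstrated proof $\tau=(y_1,\dots,y_L)$, drawn from a distribution $\mu$ on $\mathcal Y^L$. The randomness represents theorems that look alike to the generator but need different tactics.

States are histories $x_t=(y_1,\dots,y_t)$, and $\mu_x$ is the law of the next tactic at $x$. A policy assigns an arbitrary distribution $\pi_x$ on $\mathcal Y$ to each state. Write $p_t=\pi_{x_{t-1}}(y_t)$.

**Assumption 1 (Excursion model).** An environment $\mathcal E$ assigns to each state $x$ the law of a miss cost $C_x\in\{1,2,\dots,\infty\}$. This law depends neither on the policy nor on the remainder of $\tau$. At $x_{t-1}$, search samples tactics until it draws $y_t$. That draw costs one expansion, and each earlier draw costs an independent copy of $C_{x_{t-1}}$. Only completion of $\tau$ counts as success.

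Let $X_t$ be the total cost of the misses at step $t$. With budget $N\ge L$, the success probability on $\tau$ is

$$
J(p)=\mathbb P\Big(L+\sum_{t=1}^L X_t\le N\Big).
$$

For $N=\infty$, success means finite total cost. We also write $J(\pi,\tau)$ for this quantity.

This is OT's trap channel. The case $C_x\equiv1$ is their retry surrogate for best-first and depth-first search. We call an environment *absorbing* if a miss at step $t$ costs $\infty$ with some probability $q_t$ and costs $1$ otherwise. With an unlimited budget, such a step is completed with probability $f_{q_t}(p_t)$, where

$$
f_q(p)=\frac{p}{p+(1-p)q}.
$$

### 2.2 Trace-Only Learners

The *accuracy* of $\pi$ is $\mathbb E_\mu J(\pi,\tau)$. Its *regret* is its excess deployed loss,

$$
\operatorname{Reg}(\pi)=\sup_{\pi'}\mathbb E_\mu\log J(\pi',\tau)-\mathbb E_\mu\log J(\pi,\tau).
$$

Regret $R$ means that the geometric mean of success over theorems is a factor $e^R$ below optimal.

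A *trace-only learner* receives $\mu$, $L$ and $N$, but not $\mathcal E$, and returns a possibly random policy. This covers every way of training on any number of demonstrations. The minimax regret, over all finite tactic sets, is

$$
V(L,N)=\sup_\mu\ \inf_{\text{learner}}\ \sup_{\mathcal E}\ \mathbb E\operatorname{Reg}(\pi).
$$

### 2.3 The CE Baseline

The population minimizer of CE is $\pi=\mu$. The following bound limits the gain over CE of any method, even one that knows $\mathcal E$.

**Proposition 1 (CE Guarantee).** *Under Assumption 1, for all $p,p'\in(0,1]^L$,*

$$
J(p')\le J(p)\prod_{t=1}^L\max\{1,p_t'/p_t\}. \tag{1}
$$

*Consequently, $\operatorname{Reg}(\mu)\le L/e$ for every environment and budget.*

*Proof.* Fix all coordinates except $p_t$. Then $J=\sum_{k\ge0}p_t(1-p_t)^k b_k$, where $b_k$ is the success probability given $k$ misses at step $t$. Since $b_k$ is nonincreasing, $J$ is nondecreasing in $p_t$. The formula also shows that $J/p_t$ is nonincreasing. Changing one coordinate at a time gives (1).

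Since $\log^+z\le z/e$, we have $\sum_y\mu_x(y)\log^+(\pi'_x(y)/\mu_x(y))\le1/e$ at each state. Take logarithms and expectations in (1). ∎

Because $J$ is monotone, we may use comparators with total mass below one at a state: assigning the leftover mass cannot reduce their success.

## 3 The Price of Trace-Only Training

How much of CE's regret can demonstrations remove? Throughout, Assumption 1 holds and

$$
c:=e^{1-e}.
$$

Full proofs are in Appendices A and B.

### 3.1 What Demonstrations Cannot Recover

OT propose training-time search as a source of off-trace information. To include it, define a *probe* as choosing a state $x$ and observing a fresh sample of $C_x$, even when that sample is infinite. Probes may be adaptive. In this model, $Q$ probes can simulate $Q$ expansions of training-time search.

**Theorem 1 (Trace-Only Lower Bound).** *For every $\varepsilon>0$ there is a $B$ such that, for every $L\ge1$ and every finite $N\ge BL$, some $\mu$ has both of the following properties.*

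*(i) Every trace-only learner has expected regret at least $(c-\varepsilon)L$ in some environment where all misses have the same deterministic cost $\kappa\le B$.*

*(ii) Every learner that may also make $N/B$ probes has expected regret at least $(c-\varepsilon)L$ in some absorbing environment.*

*For $N=\infty$ and every $L$, some $\mu$ gives the same bound for trace-only learners in absorbing environments.*

The mechanism is an unknown threshold. The miss cost determines a probability above which a tactic is almost certain to be found. An informed policy moves nearly all its mass to the tactics below that threshold. Our instance contains tactics at many separated probability scales, so an uninformed learner must hedge among them.

The instance contains rarer tactics as $N$ grows. The theorem is therefore consistent with OT's vanishing weight error, which holds with the policy fixed.

### 3.2 An Optimal Policy

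For $u,m\in[0,1]$, define

$$
r(u)=\frac1{e\max\{u,c\}},\qquad G(m)=\int_0^m\log r(u)\,du,\qquad h(m)=m\log\frac1m.
$$

Integration gives $G(m)=h(m)-c$ for $m\ge c$. On $[0,c]$, $G$ is the tangent line to the concave function $h-c$ at $c$. Hence

$$
h(m)-G(m)\le c,\quad\text{with equality for }m\ge c,
\qquad\text{and}\qquad
\int_0^1r=\frac{1+\log(1/c)}e=1. \tag{2}
$$

These identities explain the constant. If the tactics below the threshold have demonstration mass $m$, an informed policy gains about $h(m)$ over CE. Multiplying the probability at rarity quantile $u$ by $r(u)$ gains about $G(m)$. The value $c=e^{1-e}$ is the one for which this hedge has total mass one.

**The rank policy.** At a state $x$, order the positive demonstration probabilities as $\mu_1\le\dots\le\mu_K$, and set $m_k=\sum_{j\le k}\mu_j$. The target log probabilities are

$$
a_k=\log\mu_k+\frac{G(m_k)-G(m_{k-1})}{\mu_k}.
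$$

These targets can reverse the order of two tactics, so we iron them. Join the points $(m_k,\sum_{j\le k}\mu_ja_j)$, $0\le k\le K$, by line segments, and take the greatest convex minorant. Let $\hat a_k$ be its slope on $[m_{k-1},m_k]$. Define

$$
\nu_k=e^{\hat a_k},\qquad \pi^{\rm rank}_x(k)=\frac{\nu_k}{\sum_j\nu_j}. \tag{3}
$$

This requires one sort and one weighted isotonic regression. It does not use $N$, $L$ or $\mathcal E$.

**Theorem 2 (Rank Policy).** *For every $\mu$, every environment and every $N\ge L$,*

$$
\operatorname{Reg}(\pi^{\rm rank})\le cL+O\big(\sqrt L\log(2L)\big),
$$

*with an absolute implied constant. If $N=\infty$, then $\operatorname{Reg}(\pi^{\rm rank})\le cL$.*

A finite budget couples the steps. The proof removes this coupling by showing that any shared budget acts like absorption, up to $O(\sqrt L)$ in log success (Lemma 3). Theorems 1 and 2 together give

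$$
V(L,\infty)=e^{1-e}L\quad\text{for every }L,
\qquad
\frac{V(L,N)}L\longrightarrow e^{1-e}\quad\text{as }L,\ N/L\to\infty.
$$

### 3.3 Accuracy: Does the Gap Affect Provable Theorems?

Logarithmic regret can be large even when every policy usually fails. A second construction shows that the missing information also matters when almost all theorems can be proved.

**Theorem 3 (Accuracy Separation).** *For every $\varepsilon>0$ there are $L$ and $\mu$ such that the following holds for all sufficiently large $N$. For every trace-only learner, there is an absorbing environment in which its expected accuracy is at most $\varepsilon$, while some policy has accuracy at least $1-\varepsilon$.*

## 4 Scalar-Weighted Objectives

We now restrict training to weighted CE gradients. Full proofs are in Appendix C.

### 4.1 Uniform Allocation and Retry

Let $K=N/L$. OT's UA loss is $-\sum_t\log[1-(1-p_t)^K]$. Their retry loss is $-\log J(p)$ evaluated with $C_x\equiv1$.

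**Proposition 2 (Unbounded Regret per Step).** *For every sufficiently large integer $K$ and every $L$, there is a $\mu$ with the following property at $N=KL$. When every miss is fatal, CE has zero regret and accuracy at least $(1-1/K)^{2L}$. Every population minimizer of the UA or retry loss has accuracy at most $(5\log K/\sqrt K)^L$ and regret at least $(\frac12-o(1))L\log K$, where $o(1)\to0$ as $K\to\infty$.*

At large budgets, both losses flatten the policy over all demonstrated tactics, including very rare ones. This is costly if search cannot recover.

### 4.2 Can a Different Weight Beat CE?

A *positive weighting rule* is any function $w:(0,1)^L\to(0,\infty)^L$. It may depend on $N$ and the search strategy, and need not be continuous or derived from a loss. Training follows the population gradient $\mathbb E_\mu\sum_tw_t(p)\nabla(-\log p_t)$.

Give each state its own softmax over its demonstrated tactics. The gradient then vanishes exactly when, at each reachable state $x$ of each step $t$,

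$$
\pi_x(y)\ \propto\ \mu_x(y)\,\bar w(x,y),
\qquad
\bar w(x,y)=\mathbb E_\mu[w_t(p)\mid x_{t-1}=x,\ y_t=y]. \tag{4}
$$

We call such a policy a *fixed point*.

**Theorem 4 (Weighting Barrier).** *For every $L$ and $\varepsilon>0$ there is an $N_0$ such that the following holds for all $N\ge N_0$, including $N=\infty$. For every positive weighting rule, there are a distribution $\mu$, an absorbing environment and a fixed point with regret at least $(1/e-\varepsilon)L$.*

Taking $w\equiv1$ shows that Proposition 1 is tight.

**Remark.** Suppose $w_t=-\partial\ell/\partial\log p_t$ for a loss $\ell$ that is convex in $(\log p_1,\dots,\log p_L)$. Since $\ell$ is decreasing and log-softmax is concave, the population loss is convex in the logits. The fixed point in Theorem 4 is then a global minimizer.

## 5 Conclusion

In the excursion model with long proofs and large budgets, CE's worst-case regret splits into two parts. The first, $e^{1-e}$ per step, comes from not knowing what a miss costs. The second, $1/e-e^{1-e}$ per step, can be removed using demonstrations alone. The rank policy removes it, while no positive weight computed from the demonstrated probabilities guarantees this at all of its fixed points.

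**Limitations and Future Work.** These are worst-case statements about unrestricted policies and unlimited data. They do not contradict OT's empirical gains from one epoch of reweighted training, and we have not tested the rank policy experimentally. The upper bounds exclude alternative proofs and policy-dependent miss costs.

For short proofs with large finite budgets, we only place $V(L,N)$ between $(c-\varepsilon)L$ and $L/e$. Our hard instances are also large: Theorem 3 needs very long proofs, and $N_0$ in Theorem 4 comes from a Ramsey number. Theorem 4 does not exclude additional, better fixed points. Determining $V(L,N)$ at practical lengths and budgets remains open.

## Appendix A: Lower Bounds for Trace-Only Learners

We first show that miss costs create thresholds, and then hide the threshold from the learner.

### A.1 Threshold environments

**Lemma 1 (Threshold comparison).** *For every $\delta>0$ there is a $\Lambda\ge4$ with the following property. Let $\theta_1,\dots,\theta_L$ be positive numbers in $[\Lambda L/N,1/\Lambda]$. Consider either*

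*(A) the absorbing environment with $q_t=\theta_t$; or*

*(D) the deterministic cost $\kappa=\lceil\theta N/L\rceil$, where $N<\infty$ and all $\theta_t=\theta$.*

*Let $R\subseteq\{1,\dots,L\}$. Suppose $0<p_t'\le\theta_t/\Lambda$ for $t\in R$, and $p_t'\ge\Lambda\theta_t$ for $t\notin R$. Then, for every $p$,*

$$
\log J(p')-\log J(p)\ge\sum_{t\in R}\log\frac{p_t'}{p_t}-\delta L.
$$

*Proof.* (A) Step $t$ finishes on trial $k$ without absorption with probability $p_t[(1-p_t)(1-\theta_t)]^{k-1}$. Therefore

$$
J(p)=\prod_tf_{\theta_t}(p_t)\cdot\mathbb P\Big(\sum_t\tilde T_t\le N\Big),
$$

where the $\tilde T_t$ are independent geometric variables with parameters $p_t+(1-p_t)\theta_t\ge\theta_t$. Markov's inequality bounds the last factor below by $1-1/\Lambda$. It equals one if $N=\infty$. Since $p/(p+\theta)\le f_\theta(p)\le\min\{1,p/\theta\}$,

$$
J(p)\le\prod_{t\in R}\frac{p_t}{\theta_t},
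\qquad
J(p')\ge\frac{1-1/\Lambda}{(1+1/\Lambda)^L}\prod_{t\in R}\frac{p_t'}{\theta_t}.
$$

(D) Success means making at most $m=\lfloor(N-L)/\kappa\rfloor$ misses. The hypotheses give $N\ge2L$ and $\theta N/L\le\kappa\le2\theta N/L$, so $L/(8\theta)\le m\le L/\theta$. Put $k=|R|$. Counting the possible vectors of miss counts on $R$ gives

$$
J(p)\le\binom{m+k}{k}\prod_{t\in R}p_t.
$$

Set $\eta=\Lambda^{-1/2}$ and $m'=m-\lfloor\eta m\rfloor$. Under $p'$, the number of misses outside $R$ has mean at most $L/(\Lambda\theta)\le8\eta^2m$. It is thus at most $\lfloor\eta m\rfloor$ with probability at least $1-8\eta$. Independently, there are at most $m'$ misses on $R$ with probability at least

$$
\binom{m'+k}{k}(1-\theta/\Lambda)^m\prod_{t\in R}p_t'
\ \ge\ (1-\eta)^Le^{-2L/\Lambda}\binom{m+k}{k}\prod_{t\in R}p_t'.
$$

In both cases, the error factors multiply to at least $e^{-\delta L}$ for every $L\ge1$ once $\Lambda$ is large enough. ∎

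### A.2 Proof of Theorem 1

**Instance.** Fix $\delta\in(0,\frac12)$ and an integer $n$. Take $\Lambda$ from Lemma 1, and set

$$
\Gamma=\lceil n\Lambda^2/\delta\rceil,\qquad B=\Gamma^n/\delta,\qquad
K_j=\Big\lfloor\frac N{L\Gamma^{n-1}}\Big\rfloor\Gamma^{n-j},\qquad
\vartheta_j=\frac\Lambda{K_j}\quad(1\le j\le n).
$$

If $N=\infty$, replace the floor by $\Gamma$. Since $N\ge BL$, we have $\Lambda L/N\le\vartheta_1\le\dots\le\vartheta_n\le1/\Lambda$. For finite $N$ we also have $\vartheta_n\le\Gamma^nL/N$.

Partition $\mathcal Y$ into classes $\mathcal Y_j$ of size $K_j$. Under $\mu$, each step independently chooses a uniform class and then a uniform tactic in it. Indices $k_1,\dots,k_L\in\{1,\dots,n\}$ specify the thresholds $\theta_t=\vartheta_{k_t}$ in Lemma 1.

**Comparator.** At a step with index $k$, give each tactic of $\mathcal Y_j$ the probability

$$
\frac{1-\delta}{kK_j}\le\frac{\vartheta_k}\Lambda\quad(j\le k),
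\qquad\qquad
\frac\delta{nK_j}\ge\Lambda\vartheta_k\quad(j>k).
$$

The total mass is at most one. For any policy $\pi$, let $s_{t,j}=\mathbb E_\mu\pi_{x_{t-1}}(\mathcal Y_j)$. Apply Lemma 1 with $R$ the set of steps $t$ whose demonstrated class is at most $k_t$. Jensen's inequality, within each class and over histories, gives

$$
\operatorname{Reg}(\pi)\ge\sum_tg(k_t,s_t)-3\delta L,
\qquad
g(k,s)=\frac1n\sum_{j\le k}\log\frac1{ks_j}. \tag{5}
$$

Here we used $\log(1-\delta)\ge-2\delta$. The AM–GM inequality gives $g\ge0$.

**Prior.** Let $U\in[c,1]$ have tail

$$
\mathbb P(U>u)=S(u):=\min\{1,c/u\}=ec\,r(u),\qquad 0\le u<1.
$$

Put $k=\lceil nU\rceil$, $S_j=\mathbb P(k\ge j)=S((j-1)/n)$, and $\bar S=\frac1n\sum_jS_j$. Since $g(k,s)=h(k/n)-\frac1n\sum_{j\le k}\log(ns_j)$, Gibbs' inequality gives

$$
c_n:=\min_s\mathbb E\,g(k,s)=\mathbb E\,h(k/n)-\frac1n\sum_jS_j\log\frac{S_j}{\bar S},
$$

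where $s$ ranges over probability vectors. Convergence of Riemann sums and (2) yield $\bar S\to ec$ and

$$
c_n\longrightarrow\mathbb E\,h(U)-\int_0^1S\log r=\mathbb E[h(U)-G(U)]=c.
$$

**Part (i).** Draw one index $k$ from the prior and use environment (D), whose cost is at most $\Gamma^n\le B$. The learner's output is independent of $k$. By (5), its average regret is at least $(c_n-3\delta)L$. For $N=\infty$, use environment (A) instead.

**Part (ii).** Draw the $k_t$ independently from the prior and use environment (A). Condition on the learner's random seed and its observations, which fixes its output. Suppose it made $Q_t$ probes at step $t$, of which $A_t$ returned $\infty$. The likelihood factors over steps, so the posterior of $k_t$ is proportional to its prior times $\vartheta_k^{A_t}(1-\vartheta_k)^{Q_t-A_t}$.

If $A_t=0$, this posterior is pointwise at least $1-Q_t\vartheta_n$ times the prior. Since $g\ge0$, the conditional mean of $g(k_t,s_t)$ is in every case at least $c_n(1-A_t-Q_t\vartheta_n)$.

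Both $\mathbb E\sum_tA_t$ and $\vartheta_n\sum_tQ_t$ are at most $\vartheta_nN/B\le\delta L$. The average regret is therefore at least $[c_n(1-2\delta)-3\delta]L$.

In each part, some environment attains at least the average. Choose $n$ large and $\delta$ small, depending only on $\varepsilon$. ∎

### A.3 Proof of Theorem 3

**Instance.** Take a large integer $D$, and set $n=D^2$, $L=D^{n+1}$ and $\Gamma=4D^n$. For $0\le j\le n$, class $\mathcal Y_j$ has $\Gamma^j$ tactics. Under $\mu$, steps are independent and tactics are uniform within each class. Class $j\ge1$ has mass $D^{-j}$, and class $0$ has the remainder.

To draw an environment, choose $j$ uniformly from $\{1,\dots,n\}$. Make each step *active* independently with probability $\alpha_j=D^{j+1/2}/L$. Active steps have absorption probability $\theta_j=1/(D\Gamma^j)$. The others have no absorption.

**Informed policy.** At an active step, spread half the mass uniformly on $\mathcal Y_j$. Spread the other half uniformly on the lower classes, which contain at most $2\Gamma^{j-1}$ tactics. At other steps, use the uniform distribution on $\mathcal Y$.

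Take $N=\infty$. Since $1-f_q(p)\le q/p$, an active step fails with probability at most

$$
D^{-j}\cdot2\Gamma^j\theta_j+4\Gamma^{j-1}\theta_j+\sum_{i>j}D^{-i}\le5D^{-j-1}.
$$

There are $D^{j+1/2}$ active steps in expectation, so the average accuracy is at least $1-5/\sqrt D$. By monotone convergence, it is at least $1-6/\sqrt D$ for all sufficiently large finite $N$.

**Uninformed policy.** Fix $\pi$. For any budget, its success on $\tau$, averaged over the active set given $j$, is at most

$$
Z_j=\prod_t\big[1-\alpha_j(1-f_{\theta_j}(p_t))\big]\le1.
$$

Use $f_{\theta_j}(p)\le p/\theta_j$ on class $j$ and $f_{\theta_j}\le1$ elsewhere. Given $x_{t-1}$, the $t$-th factor then has mean at most $1-z_{t,j}\le e^{-z_{t,j}}$, where

$$
z_{t,j}=\frac{\sqrt D}L\big(1-D\,\pi_{x_{t-1}}(\mathcal Y_j)\big).
$$

Iterated conditioning gives $\mathbb E_\mu[Z_j\exp(\sum_tz_{t,j})]\le1$. Thus traces with $\sum_tz_{t,j}\ge\sqrt D/2$ contribute at most $e^{-\sqrt D/2}$ to $\mathbb E_\mu Z_j$.

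On any other trace, $\frac1L\sum_t\pi_{x_{t-1}}(\mathcal Y_j)>1/(2D)$. For a given trace, this holds for fewer than $2D$ of the $D^2$ values of $j$. The average accuracy of $\pi$ is therefore at most $e^{-\sqrt D/2}+2/D$. The same bound holds for a randomized learner.

For large $D$, the average accuracy gap exceeds $1-\varepsilon$. Some environment has at least this gap, which implies both claims. ∎

## Appendix B: Analysis of the Rank Policy

We prove the guarantee at one state, and then extend it to a shared budget.

### B.1 A single state

**Lemma 2 (One-step guarantee).** *The vector $\nu$ in (3) satisfies $\sum_k\nu_k\le1$ and $\mu_k/e\le\nu_k\le e\mu_k$. For every $q\in[0,1]$ and every positive vector $\pi$ with total mass at most one,*

$$
\sum_k\mu_k\big[\log f_q(\pi_k)-\log f_q(\nu_k)\big]\le c.
$$

*Proof.* The sequence $\hat a_k$ is nondecreasing. Divide it into maximal constant blocks. The convex minorant meets the original function at both ends of each block. Hence, on a block $\{i,\dots,j\}$ with value $\hat a$,

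$$
P_k:=\sum_{l=i}^k\mu_l(a_l-\hat a)\ge0\quad(i\le k\le j),\qquad P_j=0.
$$

In particular, $a_j\le\hat a\le a_i$. Since $-1\le\log r\le e-2<1$, we get $\log\mu_j-1\le\hat a\le\log\mu_i+1$. This proves the pointwise bounds.

Summation by parts gives

$$
\sum_{l=i}^j(a_l-\hat a)=\sum_{l=i}^{j-1}P_l\Big(\frac1{\mu_l}-\frac1{\mu_{l+1}}\Big)\ge0.
$$

Together with $e^{a_l}\ge e^{\hat a}(1+a_l-\hat a)$, this shows that $\sum_k\nu_k\le\sum_ke^{a_k}$. Jensen's inequality gives $e^{a_k}\le\int_{m_{k-1}}^{m_k}r$, so the total mass is at most one by (2).

For the last claim, the derivative of $\log f_q(p)$ with respect to $\log p$ is $\omega(p)=q/(q+(1-q)p)$. It lies in $[0,1]$ and is nonincreasing. Concavity in $\log p$ therefore bounds the sum in the lemma by

$$
\sum_k\mu_k\,\omega(\nu_k)\log\frac{\pi_k}{\nu_k}
=\int_0^1\sum_{k:\,\omega(\nu_k)>z}\mu_k\log\frac{\pi_k}{\nu_k}\,dz.
$$

Each nonempty index set in the integral is a prefix $\{1,\dots,j\}$ made of whole blocks. On such a prefix, $\sum\mu_k\hat a_k=\sum\mu_ka_k$. Jensen's inequality and (2) now give

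$$
\sum_{k\le j}\mu_k\log\frac{\pi_k}{\nu_k}
=\sum_{k\le j}\mu_k\log\frac{\pi_k}{\mu_k}-G(m_j)
\le h(m_j)-G(m_j)\le c.\qquad∎
$$

### B.2 A shared budget acts like absorption

Suppose $M=N-L$ is positive and finite. For $\lambda>0$, define

$$
q_x(\lambda)=1-\mathbb Ee^{-\lambda C_x},
\qquad
\Phi_\lambda(p)=\lambda M+\sum_t\log f_{q_{x_{t-1}}(\lambda)}(p_t).
$$

Let $\mathcal G=\{i\sqrt L/M:\ i=1,\dots,\lceil2\sqrt L\rceil+4\}$.

**Lemma 3 (Effective absorption).** *For every environment, every trace and every $p\in(0,1]^L$,*

$$
\min_{\lambda\in\mathcal G}\Phi_\lambda(p)-10\sqrt L\ \le\ \log J(p)\ \le\ \min_{\lambda\in\mathcal G}\Phi_\lambda(p).
$$

*Proof.* Write $X=\sum_tX_t$ and suppress the state in $q$. Summing a geometric series gives $\mathbb Ee^{-\lambda X_t}=f_{q(\lambda)}(p_t)$. The upper bound is Markov's inequality applied to $e^{-\lambda X}$.

Let $\mathbb E_\lambda$ denote expectation under the law with density proportional to $e^{-\lambda X}$. Under this law, the $X_t$ are finite and independent. The inequality $1-z^2\le2(1-z)$ gives $q(\lambda)\le2q(\lambda/2)$. Thus

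$$
\mathbb E_\lambda e^{\lambda X_t/2}
=\frac{p_t+(1-p_t)q(\lambda)}{p_t+(1-p_t)q(\lambda/2)}\le2.
$$

Since $e^{z/2}\ge1+z/2+z^2/8$ for $z\ge0$, we obtain $\mathbb E_\lambda[\lambda X]\le2L$ and $\operatorname{Var}_\lambda(\lambda X)\le8L$.

The function $\lambda M-\mathbb E_\lambda[\lambda X]$ is continuous for $\lambda>0$ and lies in $[\lambda M-2L,\lambda M]$. It therefore equals $4\sqrt L$ at some $\lambda$ with $4\sqrt L\le\lambda M\le4\sqrt L+2L$.

For this $\lambda$, Chebyshev's inequality places $\lambda X$ in $[\lambda M-8\sqrt L,\lambda M]$ with tilted probability at least $1/2$. Undoing the tilt gives

$$
J(p)=\mathbb E[e^{-\lambda X}]\;\mathbb E_\lambda\big[e^{\lambda X}\mathbf 1\{X\le M\}\big]
\ge\tfrac12e^{\Phi_\lambda(p)-8\sqrt L}.
$$

Round $\lambda$ up to $\mathcal G$. This increases $\lambda M$ by at most $\sqrt L$ and increases no other term of $\Phi_\lambda$. Finally, $\log2\le\sqrt L$. ∎

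### B.3 Proof of Theorem 2

By Lemma 2, $\pi^{\rm rank}_x\ge\nu_x$ at every reachable state. By monotonicity, it suffices to compare other policies with $\nu$. We may assume the comparator $\pi'$ is positive on all demonstrated tactics.

If $N=\infty$, then $J=\prod_tf_{q_{x_{t-1}}}(p_t)$ with $q_x=\mathbb P(C_x=\infty)$. If $N=L$, the same formula holds with $q_x=1$. In both cases, summing Lemma 2 over the steps bounds the regret by $cL$.

Otherwise, put $\tilde\pi_x=(L\pi'_x+\mu_x)/(L+1)$. By (1), $J(\pi',\tau)\le eJ(\tilde\pi,\tau)$. Lemma 3 gives

$$
\log\frac{J(\pi',\tau)}{J(\nu,\tau)}\le1+10\sqrt L+\max_{\lambda\in\mathcal G}\sum_tD_t^\lambda,
\qquad
D_t^\lambda=\log\frac{f_q(\tilde\pi_{x_{t-1}}(y_t))}{f_q(\nu_{x_{t-1}}(y_t))}, \tag{6}
$$

where $q=q_{x_{t-1}}(\lambda)$. The maximizing $\lambda$ depends on the whole trace, so we control the maximum through exponential moments.

Fix $\lambda$, condition on $x_{t-1}$, and write $D=D_t^\lambda$. Because $\omega\in[0,1]$, $D$ lies between $0$ and the logarithm of the ratio $\tilde\pi/\nu$ at $y_t$. With $b=1+\log(L+1)$, Lemma 2 yields

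$$
\mathbb ED\le c,\qquad D\ge-b,\qquad\mathbb Ee^{D^+}\le1+e,\qquad\mathbb ED^+\le2.
$$

Set $\zeta=1/(2\sqrt L)$, so that $\zeta\le\frac12$ and $\zeta b\le2$. Using $z^2e^{z/2}\le16e^{z-2}$ for $z\ge0$, we get

$$
\mathbb E[D^2e^{\zeta D^+}]\le b\,\mathbb ED^-+9\le b(2-\mathbb ED)+9.
$$

Taylor's theorem then gives

$$
\mathbb Ee^{\zeta D}\le1+\zeta(1-\zeta b/2)\,\mathbb ED+\zeta^2(b+5)
\le e^{\zeta c+\zeta^2(b+5)}.
$$

Iterate this bound over $t$, sum over $\lambda\in\mathcal G$, and apply Jensen's inequality:

$$
\mathbb E_\mu\max_{\lambda\in\mathcal G}\sum_tD_t^\lambda
\le cL+\zeta L(b+5)+\frac{\log|\mathcal G|}\zeta
=cL+O\big(\sqrt L\log(2L)\big).
$$

Substitution into (6) completes the proof. ∎

## Appendix C: Lower Bounds for Scalar Weights

### C.1 Proof of Proposition 2

Use $n=\lceil\sqrt K\rceil$ tactics and put $u=1/n$. Under $\mu$, the steps are independent. One tactic has probability $1-1/K$, and the others share the remainder equally. Every tactic has probability at least $K^{-2}$.

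Consider the retry loss. The uniform policy fails in the surrogate only if fewer than $L$ of $N$ trials succeed. This has probability at most

$$
F=(eK)^L(1-u)^{N-L},
$$

which is at most $1/2$ for large $K$. The minimum population loss is therefore at most $2F$.

Each state–tactic pair $(x,y)$ occurs with probability at least $K^{-2L}$. On a trace containing it, the loss is at least the surrogate failure probability, and hence at least $(1-\pi_x(y))^N$. Every minimizer thus satisfies

$$
(1-\pi_x(y))^N\le2K^{2L}F\le(4eK^3)^L(1-u)^N.
$$

Taking $N$-th roots gives $\pi_x(y)\ge u-4\log K/K$ for large $K$. Since this holds for all $n$ tactics,

$$
\pi_x(y)\le u+\frac{4(n-1)\log K}K\le\frac{5\log K}{\sqrt K}.
$$

The UA loss separates over states. At each state it is the retry loss with length one and budget $K$, so the same bound holds.

When every miss is fatal, $J=\prod_tp_t$ and $\operatorname{Reg}(\pi)=\mathrm{KL}(\mu\|\pi)$. CE has zero regret and accuracy $\sum_\tau\mu(\tau)^2\ge(1-1/K)^{2L}$. The last display gives the accuracy bound for UA and retry. It also gives the regret bound, because the entropy of $\mu_x$ tends to zero as $K\to\infty$. ∎

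### C.2 Proof of Theorem 4

We find probability scales on which the rule is either extremely unbalanced or nearly equivalent to CE. We use the finite Ramsey theorem (Ramsey, 1930): for fixed $k$, $m$ and number of colors, every coloring of the $k$-subsets of a sufficiently large set has an $m$-subset whose $k$-subsets all share one color.

Fix $\delta\in(0,\frac12)$ and take $\Lambda$ from Lemma 1. Choose an integer $H\ge\max\{4e^L,\,3\Lambda^2/\delta\}$, and set $\eta=3^{-L}\delta$ and $d=\lceil(\log H)/\eta\rceil$. Associate the probability $H^{-i}$ with each index $i\in\{1,\dots,n\}$.

**Coloring.** Given $i_1<\dots<i_{L+1}$, let $p^{(t)}$ be the vector of associated probabilities with the $t$-th entry deleted. The vectors $p^{(t)}$ and $p^{(t+1)}$ differ only in coordinate $t$. For each $t\le L$, record whether

$$
\log w_t(p^{(t)})-\log w_t(p^{(t+1)})
$$

is above $\eta$, below $-\eta$, or in $[-\eta,\eta]$. This uses $3^L$ colors. For some $n$ depending only on $L$ and $\delta$, there is a monochromatic set of $L(d+1)$ indices. Put $N_0=LH^n$.

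Split this set into $L$ consecutive blocks of size $d+1$. Let $\alpha_t$ and $\beta_t$ be the smallest and largest probabilities in block $t$, so that $\beta_t\ge H\alpha_t$. Any mass that is a multiple of $1/H$ can be divided into a whole number of tactics of either probability.

**Case 1: some coordinate $t$ has a color outside $[-\eta,\eta]$.** Fix $p_{t'}=\beta_{t'}$ for $t'\ne t$. Telescoping across block $t$ shows that the values of $w_t$ at $p_t=\alpha_t$ and $p_t=\beta_t$ differ by a factor of at least $e^{d\eta}\ge H$.

Define a policy $\pi$ that depends only on the step. At $t'\ne t$, it is uniform on $1/\beta_{t'}$ tactics. At step $t$, it has one group of tactics of probability $\alpha_t$ and another of probability $\beta_t$. The group with the smaller weight receives total mass $1/H$.

Let $\mu$ agree with $\pi$ at the other steps, and let it be proportional to $\pi/w_t$ at step $t$. Then (4) holds at step $t$ by construction. It holds at the other steps because $\bar w(x,y)$ does not depend on $y$ there.

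The low-weight group has $\mu$-mass at least $1/2$. With absorption probability one at every step,

$$
\operatorname{Reg}(\pi)=\mathrm{KL}(\mu\|\pi)\ge\tfrac12\log H-\log2\ge L/2.
$$

**Case 2: every coordinate has the middle color.** On $\prod_t\{\alpha_t,\beta_t\}$, changing $p_t$ alone changes $\log w_t$ by at most $\eta$. Put $\sigma=\lfloor H/e\rfloor/H\ge1/3$. At step $t$, let $\pi$ place total mass $\sigma$ on *rare* tactics of probability $\alpha_t$, and the rest on *common* tactics of probability $\beta_t$.

Define $\mu$ backward from step $L$ by $\mu_x(y)\propto\pi_x(y)/\bar w(x,y)$. This is well defined because $\bar w(x,y)$ uses only the later conditionals of $\mu$. It makes $\pi$ a fixed point. We claim that, at step $t$,

$$
\Big|\log\frac{\mu_x(y)}{\pi_x(y)}\Big|\le3^{L-t}\eta\le\delta. \tag{7}
$$

Assume (7) at all later steps. Replacing their conditionals by those of $\pi$ changes $\log\bar w(x,y)$ by at most $(3^{L-t}-1)\eta/2$. After this replacement, the law of the future does not depend on $y$, so the values for any two tactics differ by at most $\eta$. Thus $\log\bar w(x,\cdot)$ varies by at most $3^{L-t}\eta$. Normalizing gives (7).

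Take the absorbing environment with $\theta_t=3\Lambda\alpha_t$, which lies in $[\Lambda L/N,1/\Lambda]$ for $N\ge N_0$. Let the comparator give each rare tactic and each common tactic, respectively, the probabilities

$$
\frac{(1-\delta)\alpha_t}\sigma\le\frac{\theta_t}\Lambda,
\qquad
\delta\beta_t\ge\Lambda\theta_t.
$$

Its total mass is at most one. By (7), each demonstrated tactic is rare with probability at least $e^{-\delta}\sigma$. Lemma 1, with $R$ the set of rare steps, gives

$$
\operatorname{Reg}(\pi)\ge L\Big(e^{-\delta}\sigma\log\frac{1-\delta}\sigma-\delta\Big).
$$

As $\delta\to0$, we have $\sigma\to1/e$, and the expression in parentheses tends to $1/e$. ∎
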